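# A Sharp Temperature Threshold for Learning via Dual Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor that uses a linear programming (LP) relaxation can be trained without solving any LP. One stores dual messages for each sample and alternates a few message passing sweeps with a stochastic gradient step. This is the DLPW algorithm of Meshi, Sontag, Jaakkola and Globerson (2010), whose updates use either the max or a soft-max. We ask how fast the soft-max may approach the max while the weights are still moving. Consider pairwise models, uniform sampling, step size $1/t$, a fixed number of passes, and a nondecreasing inverse temperature $K_t$. We show that DLPW converges to the optimum on every training set if and only if $K_t\to\infty$ and $K_t/t\to0$. The hard max fails even with binary labels, contrary to the original convergence claim, and no finite number of passes repairs it. On an open set of training sets with $n$ samples, it remains a constant away from the optimum for $e^{\Omega(n)}$ iterations, even when started there. On specially built samples, and with a small initial step size, its weights follow any prescribed continuous vector field to any accuracy, although the objective is strongly convex.

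## 1. Introduction

Training a structured predictor usually means making a prediction at every step. When predictions come from an LP relaxation, this dominates the running time. Meshi et al. (2010) avoid the cost by replacing each LP with its dual, which gives one convex minimization over the weights and the messages of all samples. Their algorithm, DLPW, keeps the messages between visits to a sample and improves them only a little before each weight update.

The dual loss is a sum of local maxima, and each may be replaced by a soft-max with parameter $K$. Meshi et al. argue that DLPW converges for every fixed $K$, and also for the hard max ($K=\infty$) when the labels are binary. Their experiments use the hard max. Since a fixed $K$ biases the objective, anyone who wants the true optimum must let $K$ grow. How fast may it grow?

For inference with binary labels, the hard max has no suboptimal fixed points. One might therefore expect no restriction at all in the binary case, especially when many passes are made per step. We show that learning imposes a restriction of its own, and we determine it exactly: $K_t$ must be $o(t)$. Below this threshold a single pass per step suffices, for any number of labels. At or above it, with any fixed number of passes, DLPW fails on a binary model with one edge.

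The reason is that stored messages lag behind the weights by an amount of order $1/t$. More passes shrink this lag but preserve its sign. At a node where the LP solution is fractional, a hard max reads only that sign, so an arbitrarily small lag produces a gradient error of constant size.

We then study what these errors do. They can act as friction, making the running time exponential in the number of samples on an open set of inputs. They can also be arranged to simulate any differential equation.

## 2. Problem Formulation

We use the setting of Meshi et al. (2010). A graph $G$ has nodes $1,\dots,d$, each with a finite label set, and edges $E$. A *factor* $c$ is a node or an edge. Sample $m\in\{1,\dots,n\}$ has a true labelling $y^{(m)}$ and vector-valued feature tables $f^{(m)}_c$. Its potentials are

$$\theta^{(m)}_c(y_c;w)=w\cdot\big[f^{(m)}_c(y_c)-f^{(m)}_c(y^{(m)}_c)\big]+e^{(m)}_c(y_c),$$

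where $e_i^{(m)}(y_i)=1\{y_i\ne y_i^{(m)}\}/d$ on nodes and $e^{(m)}_c=0$ on edges. The goal is to minimize

$$F(w)=\frac12\|w\|^2+\frac Cn\sum_m\hat\ell_m(w),\qquad \hat\ell_m(w)=\max_{\mu\in\mathcal M_L(G)}\mu\cdot\theta^{(m)}(w),\tag{1}$$

where $\mathcal M_L(G)$ is the local marginal polytope. The minimizer $w^*$ is unique and $\|w^*\|\le\sqrt C$.

Messages $\delta$ reparameterize the potentials as

$$\theta^\delta_i=\theta_i+\sum_{k\in N(i)}\delta_{ki}(y_i),\qquad \theta^\delta_{ij}=\theta_{ij}-\delta_{ij}(y_j)-\delta_{ji}(y_i).$$

Write $\operatorname{smax}\lambda=K^{-1}\ln\sum_y e^{K\lambda(y)}$, which is the max when $K=\infty$. The dual loss is $g_K(\delta;\theta)=\sum_c\operatorname{smax}\theta^\delta_c$. It is nonincreasing in $K$, and $\min_\delta g_\infty$ is the LP value.

The *belief* $\mu_c$ is the distribution proportional to $\exp(K\theta_c^\delta)$. For $K=\infty$ it is the point mass at a maximizer, with ties broken by a fixed ordering of the states.

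The update at a node $j$ of degree $d_j$ minimizes $g_K$ over the messages into $j$:

$$\gamma_{ij}(y_j)=\operatorname*{smax}_{y_i}\big[\theta_{ij}(y_i,y_j)-\delta_{ji}(y_i)\big],\qquad \delta_{ij}\leftarrow\gamma_{ij}-\frac{\theta_j+\sum_{k\in N(j)}\gamma_{kj}}{1+d_j}.\tag{2}$$

A *pass* applies Eq. 2 for $j=1,\dots,d$ in order.

> **Algorithm 1** DLPW with a temperature schedule
>
> Set all messages to zero and choose $w_1$ with $\|w_1\|\le\sqrt C$.
>
> For $t=1,2,\dots$:
> 1. Draw a sample $m$ uniformly at random.
> 2. Make $R_t\ge1$ passes on $\delta^{(m)}$, with potentials $\theta^{(m)}(w_t)$ and parameter $K_t$.
> 3. From the resulting beliefs, set $\psi_t=C\sum_c\big[f_c^{(m)}(y_c^{(m)})-\mathbb E_{\mu_c}f_c^{(m)}\big]$.
> 4. Let $w_{t+1}$ be the projection of $w_t+(\psi_t-w_t)/t$ on the ball of radius $\sqrt C$.

The vector $w_t-\psi_t$ is a subgradient of $\frac12\|w\|^2+Cg_{K_t}$ at fixed messages. Constant $K_t$ and $R_t$ give the original algorithm. We speak of *hard-max DLPW* when $K_t\equiv\infty$.

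## 3. Convergence and Failure of DLPW

### 3.1. The threshold

**Theorem 1.** Let $K_1\le K_2\le\cdots$ be a deterministic schedule in $(0,\infty]$, and let $R_t=R$ be fixed. Then $w_t\to w^*$ in probability on every instance if and only if $K_t\to\infty$ and $K_t/t\to0$. More precisely:

(a) If every $K_t$ is finite, then for any label sets, any choice of the $R_t$, and all $T\ge2$,

$$\mathbb E\|w_{T+1}-w^*\|^2\le c\left(\frac1T\sum_{t=1}^T\frac1{K_t}+\sqrt{\frac{nK_T}{T}}\right).\tag{3}$$

The constant $c$ depends only on $G$, the label sets, $C$, $K_1$ and a bound on the feature norms.

(b) Suppose that $R_t=R$, and that $K_t$ is bounded or $\limsup K_t/t>0$. Then there is a binary instance with at most two samples, two weights and one edge on which $w_t$ does not converge to $w^*$ in probability, whatever $w_1$ is.

With $K_t=\max\{1,(t/n)^{1/3}\}$ and one pass per step, Eq. 3 is $O((n/T)^{1/3})$ for $T\ge n$. Any fixed accuracy is thus reached in $O(n)$ iterations. The two parts are proved in Appendices A and B.

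### 3.2. Freezing under the hard max

The instance in Theorem 1(b) has an exact symmetry, and one may hope that generic data are safe. They are not.

**Theorem 2.** There are a graph (a 4-cycle and isolated nodes), a binary labelling, constants $C$ and $c$, and a nonempty open set $\mathcal U$ of feature tables for a single weight, with the following property. Take any $n\ge32$ samples with this labelling and with features in $\mathcal U$. Take any $w_1\in[1,2]$, an interval that contains $w^*$. Then hard-max DLPW, with any finite and possibly adaptive $R_t$, satisfies

$$\mathbb E\,w_t\le w^*-0.48+\frac{c\ln t}{n}\qquad\text{for all }t\ge n.\tag{4}$$

In particular, $\mathbb EF(w_t)-F(w^*)\ge1/30$ whenever $n\le t\le e^{n/(5c)}$.

Informally, each sample pulls the weight back toward the values it has already seen, with a force that does not diminish with the distance. Only one sample is refreshed per iteration, so the weight advances by about one step every $n$ iterations. Its total progress is of order $\sum_{s\le t}1/(ns)$.

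Since $R_t$ is arbitrary, Eq. 4 holds even if every dual problem is solved to any positive tolerance. On the same instances, the soft-max schedule above needs only $O(n)$ iterations. The proof is in Appendix C.

### 3.3. Arbitrary dynamics under the hard max

Our last result shows that convexity of $F$ places no constraint on the motion of the weights.

**Theorem 3.** Let $V$ be a continuous vector field on the closed unit ball of $\mathbb R^p$, and let $\epsilon>0$. There are a binary instance with one sample, on a graph of maximum degree one, and a scale $\tau>0$, with the following properties. Write the first $p$ weights as $\tau u$.

(a) The optimum has $\|u^*\|\le\epsilon$.

(b) Take any $u_0$ in the ball and any sufficiently large $t_0$. Start hard-max DLPW at iteration $t_0$, from $w^*$ with $u^*$ replaced by $u_0$. For any finite $R_t$, and all $t_0\le s\le t$ before $u$ first leaves the ball,

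$$\Big\|u_t-u_s-\sum_{i=s}^{t-1}\frac{V(u_i)}{i}\Big\|\le\epsilon\Big(1+\ln\frac ts\Big).\tag{5}$$

Thus, in the time variable $\ln t$, the weights approximately solve $\dot u=V(u)$. For example, take a smooth planar field with an attracting cycle inside the ball, a small $\epsilon$, and $u_0$ on the cycle. The weights then circle forever. With one sample, the order of sampling plays no role. The proof is in Appendix D.

## 4. Previous Approaches

The closest work is the convergence argument in Appendix A of Meshi et al. (2010). Its last step passes from optimality in $w$ and in $\delta$ separately to joint optimality. This step is valid for a differentiable objective, but not for the hard max. That block minimization can stall on nonsmooth convex functions is classical (Warga, 1963). Theorems 1(b) and 3 show that the stated conclusion for binary labels is itself false.

For fixed binary potentials, the fixed points of convex message passing are dual optimal (Kolmogorov and Wainwright, 2005; Globerson and Jaakkola, 2008). Voráček and Werner (2024) proved that max-sum diffusion converges to a fixed point. Our examples agree with these results: with the weights held fixed, their messages converge geometrically to a dual optimum. It is also known that local maximizers of a dual solution need not form a primal solution (see Savchynskyy and Schmidt, 2012). That fact leaves open whether the errors average out during learning, which is the question here.

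Hazan and Urtasun (2010) and Hazan et al. (2016) prove convergence of interleaved learning and inference at a fixed positive temperature. Domke (2013) also relies on smoothing. We know of no earlier analysis of how fast the temperature may fall, or of the effects in Theorems 2 and 3.

Other methods change the updates. Komodakis (2011) takes subgradient steps in the messages too, while Meshi et al. (2015) and Hu and Obozinski (2018) use penalty terms and prove rates. Our negative results do not apply to these methods, and we do not claim that Eq. 3 improves on their rates.

Several of our tools are borrowed. Appendix A combines the descent identity for smoothed updates (Meshi et al., 2012) with the weighted analysis of Pegasos (Shalev-Shwartz et al., 2007; Lacoste-Julien et al., 2012). Appendix C uses exponential drift bounds in the style of Hajek (1982). The oscillators in Appendix D are sigma-delta modulators (see Feely and Chua, 1991). Andrade et al. (2021) prove a result similar in spirit to Theorem 3, for learning in games.

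## 5. Hard Instances

We now compute the behavior of message passing on the three components from which all our instances are built.

**Units.** We take $y_i\in\{\pm1\}$ and $C=2d$, and list features and potentials multiplied by $2d$. In these units the loss at node $i$ is $1-y_iy_i^{(m)}$, the factor $C$ disappears from $F$ and $\psi_t$, and $K$ stands for the original parameter divided by $2d$. Adding isolated nodes without features enlarges the projection ball and leaves the hard-max dynamics otherwise unchanged.

**Binary updates.** Up to additive constants,

$$\theta^\delta_i=b_iy_i,\qquad\theta^\delta_{ij}=J_{ij}y_iy_j+a_{ij}y_i+a_{ji}y_j.$$

We call the $a_{ij}$ *tilts*. The field $h_i=b_i+\sum_ja_{ij}$ does not depend on $\delta$. The update at node $i$ becomes

$$b_i\leftarrow\frac{h_i+\sum_j\phi_{ij}(a_{ji})}{1+d_i},\qquad a_{ij}\leftarrow b_i-\phi_{ij}(a_{ji}),\tag{6}$$

where

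$$\phi_{ij}(a)=\frac1{2K}\ln\frac{\cosh K(a+J_{ij})}{\cosh K(a-J_{ij})}.$$

The function $\phi_{ij}$ is 1-Lipschitz. For $|a|\le|J_{ij}|-1$ it is within $e^{-2K}/(2K)$ of $\operatorname{sign}(J_{ij})\,a$. The mean of the node belief is $\bar y_i=\tanh(Kb_i)$.

Call an edge *unsaturated* if both its tilts are smaller than $|J_{ij}|$ in absolute value. For $K=\infty$, such an edge has $\phi_{ij}(a)=\operatorname{sign}(J_{ij})\,a$ at its tilts, and its maximizer satisfies $y_iy_j=\operatorname{sign}J_{ij}$.

**Hinge nodes.** A hinge node with vector $q$ is an isolated node with true label $+1$ and feature $qy_i$. Its loss is $2(1-q\cdot w)_+$. Under the hard max it adds $2q$ to $\psi_t$ when $q\cdot w<1$, and we say that it is *on*. It adds nothing when $q\cdot w>1$.

**Tied edges.** Let $v$ be one of the weights, with unit vector $e_v$, and let $q\perp e_v$. A tied edge with vector $q$ joins two nodes with true labels $(+1,-1)$. The node features are $qy_1$ and $-qy_2$, and the edge feature is $3e_vy_1y_2$. Hence

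$$J=3v,\qquad h_1=\eta,\qquad h_2=-\eta,\qquad\text{where }\eta=q\cdot w-1.$$

For $|\eta|<J$ the labellings $(+,+)$ and $(-,-)$ are both optimal, and the loss is affine with negative gradient $2q-6e_v$. The two nodes, however, add $q(2-\bar y_1+\bar y_2)$ to $\psi_t$. An unsaturated edge adds $-6e_v$ under the hard max.

By Eq. 6, a pass sets

$$a_{12}\leftarrow\tfrac12\big(\eta-\phi(a_{21})\big),\qquad a_{21}\leftarrow\tfrac12\big(-\eta-\phi(a_{12})\big).$$

For every $K$, this map contracts $a_{21}$ by a factor of $1/4$.

Suppose now that $\phi$ acts as the identity. Then the tilts never exceed the largest of the initial $|a_{21}|$ and the values of $|\eta|$ seen so far. Each pass divides the *residual* $r=\eta+a_{21}$ by four. Let a visit begin with residual $r$ and make $R$ passes, and put $\rho=4^{-R}$. The visit ends with

$$b_1=2\rho r,\qquad b_2=-\rho r,\tag{7}$$

and the next visit, at field $\eta'$, begins with

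$$r'=\rho r+(\eta'-\eta).\tag{8}$$

The gradient error is therefore a function of $Kr$, where $r$ is of order $1/t$. This is the source of the threshold.

**Frustrated cycles.** Join nodes $1,2$ to nodes $3,4$, with $J_{13},J_{14},J_{23}>0$ and $J_{24}<0$. Take $K=\infty$ and suppose that all edges are unsaturated. Define

$$X=h_1+a_{31}+a_{41},\qquad Y=h_1+h_3+h_4-a_{32}-a_{42}.$$

During a pass, Eq. 6 gives $b_1=X/3$ and $a_{13}+a_{14}=h_1-X/3$. It also gives $a_{23}-a_{24}=-a_{32}-a_{42}$, and hence $b_3+b_4=Y/3-X/9$. The pass therefore multiplies $\mathbf r=(X,Y)$ by

$$A=\frac19\begin{pmatrix}2&3\\1&6\end{pmatrix}.\tag{9}$$

This matrix is positive and has row sums at most $7/9$.

Exchanging nodes 1 and 2 and flipping $y_4$ preserves the signs of the edges. So the same recursion holds for

$$\mathbf r'=(h_2+a_{32}-a_{42},\ \ h_2+h_3-h_4-a_{31}+a_{41}).$$

Given the fields, $\mathbf r$ and $\mathbf r'$ determine the four tilts that the next pass reads. At $\mathbf r=\mathbf r'=0$, a pass gives $b_i=0$ for all $i$ and $a_{ij}=-\operatorname{sign}(J_{ij})a_{ji}$. If the edges are unsaturated there, complementary slackness shows that an LP optimum has uniform node marginals and $y_iy_j=\operatorname{sign}J_{ij}$ on each edge.

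## 6. Discussion

In DLPW the temperature has two roles. It smooths the inference problem, and it sets the resolution at which a gradient is read from stale messages. The second role requires the temperature $1/K_t$ to be large compared with the step size, even when inference with the hard max is easy.

Our instances are constructed, and they do not contradict the good performance that Meshi et al. report on multi-label data. It would be useful to bound the hard-max error on a given data set by the fraction of its LP solutions that are fractional. We have also not determined the best rate below the threshold, and we do not claim that the exponent $1/3$ is optimal.

## A. Proof of Theorem 1(a)

Constants may depend on the quantities listed in the theorem. Choose $B$ and $Q$ so that $|\theta_c^{(m)}|\le B$ on the projection ball and $\|w_t-\psi_t\|\le Q$.

**Messages are bounded.** Let $\operatorname{osc}$ denote maximum minus minimum. Eq. 2 gives $\operatorname{osc}\gamma_{ij}\le2B$, and hence $\operatorname{osc}\delta_{ij}\le4B$. Adding a constant to a message changes neither $g_K$ nor the beliefs. So throughout the run $0\le g_{K_t}\le U$ for a constant $U$. Applying a hard-max pass to a dual optimum shows that $\hat\ell_m(w^*)$ is attained by messages $\delta^*$ with $\operatorname{osc}\delta^*_{ij}\le4B$.

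**Disagreement forces descent.** Consider the update at $j$. For each of the $1+d_j$ factors $c$ containing $j$, let $\lambda_c(y_j)$ be the soft-max of $\theta_c^\delta$ over the other variable, if there is one. Then $p_c\propto e^{K\lambda_c}$ is the $y_j$-marginal of $\mu_c$.

The update replaces every $\lambda_c$ by their average $\bar\lambda$, so every marginal becomes $\pi\propto e^{K\bar\lambda}$. Expanding the logarithms gives

$$\sum_c\mathrm{KL}(\pi\|p_c)=K\Big(\sum_c\operatorname{smax}\lambda_c-(1+d_j)\operatorname{smax}\bar\lambda\Big).$$

The right side is $K$ times the decrease of $g_K$. Conditionals given $y_j$ are unchanged, so an edge belief moves by exactly $\|\pi-p_c\|_1$ in $\ell_1$.

Take an edge with $i<j$. At the end of a pass, its $y_j$-marginal equals $\mu_j$. Its $y_i$-marginal equalled $\mu_i$ just before the update at $j$. Let $\nu_t$ be the sum of the $\ell_1$ disagreements between edge and node beliefs after the passes of iteration $t$. Let $P_t$ be the total decrease of $g_{K_t}$ in those passes. Pinsker's inequality and Cauchy–Schwarz give

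$$\nu_t^2\le2|E|K_tP_t.\tag{10}$$

**Total descent is small.** Let $S_t=\sum_mg_{K_t}(\delta^{(m)};\theta^{(m)}(w_t))$ at the start of iteration $t$. Each term is $L$-Lipschitz in $w$ for a constant $L$, and is nonincreasing in $K$. Hence $S_{t+1}\le S_t-P_t+nLQ/t$. Summation by parts yields

$$\sum_{t\le T}tP_t\le nT(U+LQ).$$

With Eq. 10 and Cauchy–Schwarz,

$$\sum_{t\le T}t\nu_t\le T\sqrt{2|E|K_T\,nT(U+LQ)}.\tag{11}$$

**The step is an approximate subgradient step.** Let $\mu$ be the beliefs at iteration $t$, and let $H$ be the sum over factors of the logarithm of the number of states. At $w_t$ we have

$$\mu\cdot\theta^\delta\ge g_{K_t}-H/K_t\ge\hat\ell_m(w_t)-H/K_t.$$

At $w^*$ we have $\mu\cdot\theta^{\delta^*}\le\hat\ell_m(w^*)$. In both cases, removing the messages changes the inner product by at most $2B\nu_t$. Therefore

$$C\big[\hat\ell_m(w_t)-\hat\ell_m(w^*)\big]\le-\psi_t\cdot(w_t-w^*)+C\epsilon_t,\qquad\epsilon_t=H/K_t+4B\nu_t.$$

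Add the regularizer, average over $m$, and use $F(w)-F(w^*)\ge\frac12\|w-w^*\|^2$. With $D_t=\mathbb E\|w_t-w^*\|^2$, this gives

$$\mathbb E\big[(w_t-\psi_t)\cdot(w_t-w^*)\big]\ge D_t-C\,\mathbb E\epsilon_t.$$

Projection is nonexpansive, so

$$D_{t+1}\le\Big(1-\frac2t\Big)D_t+\frac{Q^2}{t^2}+\frac{2C}t\,\mathbb E\epsilon_t.$$

Multiply by $t(t-1)$ and sum over $2\le t\le T$ to obtain

$$T(T-1)D_{T+1}\le TQ^2+2C\sum_{t\le T}t\,\mathbb E\epsilon_t.$$

Eq. 11 now gives Eq. 3. ∎

## B. Proof of Theorem 1(b)

If $K_t$ is bounded, take one hinge node with $q=1/2$, so that $w^*=1$. Near $w=1$, the value $\psi_t$ is the belief in the label $-1$, which is bounded away from 1. So $\psi_t-w_t$ is below a negative constant near $w^*$. Since $\sum1/t$ diverges, $w_t$ cannot converge to $w^*$.

Otherwise there is a $\kappa>0$ such that, in the units of Section 5 with $d=10$, we have $K_T\ge\kappa T$ for infinitely many $T$. Limits below are taken along these $T$. Put $\rho=4^{-R}$.

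**A skewed random variable.** Let $\xi_0,\xi_1,\dots$ be independent, with $\Pr(\xi_k=j)=2^{-j-1}$ for $j\ge0$. Let

$$Z=\sum_{k\ge0}\rho^k(1-\xi_k).$$

Then $\mathbb EZ=0$ and $\operatorname{Var}Z\le32/15$. Cantelli's inequality gives $\Pr(Z>-4)\ge15/17$. Write $Z=1-\xi_0+\rho Z'$ with $Z'$ distributed as $Z$. The cases $\xi_0=0$ and $\xi_0=1$ give

$$\Pr(Z>0)\ge\tfrac12\cdot\tfrac{15}{17}+\tfrac14\Pr(Z>0).$$

So $\Pr(Z>0)\ge10/17$. Fix $z>0$ with $\Pr(Z>2z)\ge0.58$. Then fix $\Gamma\ge100$ so large that $22/(\Gamma z)\le0.005$ and $\tanh(\kappa\rho\Gamma z)\ge0.99$.

**The instance.** The weights are $(u,v)$. Each of the two samples has a tied edge, seven hinge nodes with vector $e_v/2$, and one further hinge node.

- In the first sample, the tied edge has vector $e_u$ and the last node has vector $(\Gamma/2-1)e_u$.
- In the second, these vectors are $0$ and $-(\Gamma/2)e_u$.

Let $\mathcal N=\{|u|\le1/\Gamma,\ |v-1|\le0.01\}$. On $\mathcal N$ all hinge nodes are on with a margin, and the two losses have negative gradients $(\Gamma,1)$ and $(-\Gamma,1)$. Hence $w^*=(0,1)$. On $\mathcal N$, for $t\ge T$, the $u$-component of $\psi_t$ is

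$$\Gamma-(\bar y_1-\bar y_2)+o(1)\ \text{ for the first sample},\qquad-\Gamma+o(1)\ \text{ for the second}.\tag{12}$$

**A window with a drift.** Let $T'=\lfloor(1+\epsilon)T\rfloor$. Steps have length $O(1/t)$. So we can fix $\epsilon\in(0,1/\Gamma]$ such that $\|w_T-w^*\|\le\epsilon$ forces $w_t\in\mathcal N$ throughout $[T,T']$. Condition on any history with $\|w_T-w^*\|\le\epsilon$.

For large $T$ the projection is inactive in this window. By Eq. 12, $(T/\Gamma)(u_{t+1}-u_t)$ is within $4/\Gamma$ of $+1$ when the first sample is drawn, and within $4/\Gamma$ of $-1$ otherwise.

Compare the messages of the first sample with a reference run. The reference run sees the same weights, starts at time $T$ with $r=0$, and uses the identity in place of $\phi$. Its tilts are at most $1.01$, whereas $J\ge2.97$. The actual tilts are bounded, by the first step of Appendix A. Since passes contract, the two runs differ by $O(\rho^j+e^{-\kappa T})$ after $j$ visits.

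Suppose that the first sample is drawn at a time $t\in[T+\sqrt T,T']$. With probability tending to one, it has had at least $\sqrt T/4$ visits since $T$. Going backward from $t$, the numbers of draws of the second sample between consecutive visits are distributed as $\xi_0,\xi_1,\dots$. By Eq. 8, the reference residual satisfies

$$\Big|\frac T\Gamma r-Z\Big|\le\frac4\Gamma\sum_k\rho^k(1+\xi_k)+o_P(1),$$

uniformly in $t$. The first term on the right has mean below $11/\Gamma$, so it exceeds $z/2$ with probability at most $0.005$.

By Eq. 7, for large $T$, the actual $b_1$ and $-b_2$ are therefore both at least $\rho\Gamma z/T$ with probability at least $0.57$. On that event $\bar y_1-\bar y_2\ge1.98$, because $K_t\ge\kappa T$. Consequently

$$\mathbb E[\bar y_1-\bar y_2]\ge0.57\cdot1.98-0.43\cdot2>0.26.$$

Eq. 12 then gives $\mathbb E[u_{t+1}-u_t]\le-0.1/t$. The first $\sqrt T$ steps of the window move $u$ by $o(1)$. Hence, under our conditioning,

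$$\mathbb E[u_{T'}-u_T]\le-0.1\ln(1+\epsilon)+o(1).$$

If $w_t\to w^*$ in probability, the conditioning event has probability tending to one. Bounded convergence also gives $\mathbb E|u_{T'}-u_T|\to0$, which is a contradiction. ∎

## C. Proof of Theorem 2

**The instance.** Take the frustrated cycle with true labels $(+,+,+,-)$. Node 1 has feature $y_1$, and the other three nodes have feature zero. Each edge has feature $\pm\Lambda y_iy_j$, with the minus sign on edge 24 only. Add $D$ hinge nodes with $q=1/3$, and set $\Lambda=D/3-1/4$. The fields on the cycle are $(w-1,-1,-1,1)$.

Let $\mathcal U$ consist of all feature tables within distance less than $\zeta$ of these in every entry. We choose $D$ large and then $\zeta$ small. Let $I=[0.4,2.6]$, on which all hinge nodes are on.

With the messages of a sample held fixed, $\mathbf r$ and $\mathbf r'$ are affine in $w$ with bounded slopes. Each visit contracts them by at least $7/9$ in the maximum norm. So while $w_t\in I$ and no edge has saturated, all tilts are bounded by an absolute constant. The same is true at $\mathbf r=\mathbf r'=0$. For large $D$, the couplings $|J_{ij}|\ge0.4\Lambda-O(\zeta)$ exceed this constant, so no edge saturates.

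Before perturbation, the hinge nodes add $2D/3$ to $\psi_t$. The edges add $-2\Lambda$, since the true labelling violates only edge 14. Node 1 adds $1-\bar y_1$. Thus, for small $\zeta$,

$$\big|\psi_t-(3/2-\bar y_1)\big|\le0.01.\tag{13}$$

Each new weight is a convex combination of $w_t$ and $\psi_t$. By induction, $w_t\in I$, the projection is inactive, and Eq. 13 holds at all times. The LP optimum described in Section 5 has $\bar y_1=0$, so $|w^*-3/2|\le0.01$.

**Each sample remembers its largest weight.** Fix a sample, and let $\mathbf v$ be the slope of $\mathbf r$ in $w$. For small $\zeta$ it is close to $(1,1)$, so $0<A\mathbf v<\mathbf v$ componentwise. Let $z^{(m)}$ be the maximum of $1.01$ and the weights at all previous visits to the sample. We claim that its stored messages satisfy

$$\mathbf r(w)\ge(w-z^{(m)})\,\mathbf v\qquad\text{for all }w.$$

Initially $\mathbf r(w)=w\mathbf v-(1,1)$, and the claim holds. After a visit at weight $w$ with $R$ passes, the new value at $w$ is

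$$A^R\mathbf r(w)\ge(w-z^{(m)})A^R\mathbf v\ge\min\{w-z^{(m)},0\}\,\mathbf v.$$

This is the claim at $w$ for the updated $z^{(m)}$. It extends to all weights because both sides have slope $\mathbf v$.

If $w_t>z^{(m)}$, then $\mathbf r>0$, and so $b_1>0$ after any finite number of passes. Hence $\bar y_1=1$. By Eq. 13,

$$w_t>z^{(m)}\text{ for at least }7n/8\text{ samples}\ \Longrightarrow\ \mathbb E_t\psi_t\le0.76,\tag{14}$$

where $\mathbb E_t$ conditions on the past.

We use one elementary fact, which follows from $e^x\le1+x+x^2$ for $|x|\le1$. If $|\xi|\le3$, $\mathbb E\xi\le-1/4$ and $\lambda\in[1/160,1/80]$, then

$$\mathbb Ee^{\lambda\xi}\le1-\beta,\qquad\beta=1/2000.\tag{15}$$

Without the condition on the mean, $e^{\lambda\xi}\le2$. Below, $c$ denotes an absolute constant that may change between lines.

**The first iterations.** Let $s_0=\lfloor n/16\rfloor$ and $x_t=(t-1)(w_t-1.01)$. Then $x_1=0$ and $x_{t+1}=x_t+\psi_t-1.01$. If $t<s_0$ and $x_t>0$, the unvisited samples make Eq. 14 apply. Hence

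$$\mathbb Ee^{x_{t+1}/80}\le(1-\beta)\,\mathbb Ee^{x_t/80}+2.$$

These exponential moments stay bounded, so $\mathbb E(w_{s_0}-1.01)_+\le c/n$.

**The later iterations.** Let $\mathcal G$ be the set of samples not visited before $s_0$, so $|\mathcal G|\ge15n/16$. Let $M_t$ be the maximum of $w_t$ and the current $z^{(m)}$, $m\in\mathcal G$. We have shown that $\mathbb EM_{s_0}\le1.01+c/n$.

Fix $s\ge s_0$ and put $\lambda=s/80$. For $s\le t\le2s$, define

$$W_t=e^{\lambda w_t},\qquad\Psi_t=\sum_{m\in\mathcal G}e^{\lambda z^{(m)}}.$$

If $W_t>16\Psi_t/n$, fewer than $n/16$ samples in $\mathcal G$ have $z^{(m)}\ge w_t$. Then Eq. 14 applies and $w_t>1.01$, so Eq. 15 gives $\mathbb E_tW_{t+1}\le(1-\beta)W_t$. Otherwise $W_{t+1}\le2W_t\le32\Psi_t/n$. In all cases $\Psi_{t+1}\le\Psi_t+W_t$. Therefore $\Phi_t=W_t+\beta\Psi_t$ satisfies

$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac{32}{\beta n}\Big)\Phi_t.$$

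Also $\beta e^{\lambda M_t}\le\Phi_t\le(n+1)e^{\lambda M_t}$. Jensen's inequality gives

$$\mathbb E_sM_t\le M_s+\frac1\lambda\Big(\ln\frac{n+1}\beta+\frac{32s}{\beta n}\Big)\le M_s+c\Big(\frac{\ln n}s+\frac1n\Big).$$

Sum over $s=s_0,2s_0,4s_0,\dots$. For $t\ge n$ this yields $\mathbb Ew_t\le1.01+c\ln t/n$, which implies Eq. 4. The bound on $F$ follows from strong convexity and Jensen's inequality. ∎

## D. Proof of Theorem 3

**Approximating the field.** We first choose vectors $\alpha_1,\dots,\alpha_N\in\mathbb R^p$ with sum zero, affine functions $l_k(u)=\omega_k\cdot u+c_k$, and $\gamma>0$. We require

$$\Big\|\sum_k\alpha_k\sigma_k-u-V(u)\Big\|\le\epsilon/2\tag{16}$$

for every $u$ in the ball and every $\sigma\in[-1,1]^N$ such that $\sigma_k=\operatorname{sign}l_k(u)$ whenever $|l_k(u)|>\gamma$.

To obtain this, use the Stone–Weierstrass theorem to approximate $u+V(u)$ by finitely many terms $\alpha e^{\omega\cdot u}$. Replace each exponential by a staircase in $\omega\cdot u$ with small, equally spaced steps, using $l\equiv1$ for constants. If $\gamma$ is small, at most one step of each staircase has an undetermined sign, so Eq. 16 holds. Finally replace each pair $(\alpha,l)$ by the two pairs $(\alpha/2,l)$ and $(-\alpha/2,-l)$, which makes the sum zero.

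Implied constants below depend on these choices, but not on $\tau$, $t_0$ or the $R_t$.

**The instance.** The weights are $w=(\tau u,z_1,\dots,z_N,v)$. Include $6N+1$ hinge nodes with $q\cdot w=v/2$. For each $k$, include:

- a tied edge with $q\cdot w=\tau z_k-\frac32\tau^2\alpha_k\cdot u$;
- three hinge nodes with $q\cdot w=z_k/2$;
- one hinge node, the *gate*, with $q\cdot w=z_k/2+\tau^3(\omega_k\cdot u+c_kz_k/2)$.

Add nodes without features until the projection ball contains all the weights encountered below. We take $\tau$ small and then $t_0$ large.

To find $w^*$, replace the loss of each tied edge by the affine function from Section 5, which is a lower bound on it. The optimality conditions of the modified objective give $v=1$, $z_k=2$ and $u=-3\sum_k\alpha_k+O(\tau)=O(\tau)$. At this point every $|\eta|\le2<J$, so the lower bound is exact and the point is $w^*$. This proves (a).

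Each $w_t$ is a convex combination of the initial weights and earlier values of $\psi$. By induction, $u_t=O(1)$, $z_k\in[-1,5]$ and $v=1$ at all times. Every $|\eta|$ and every tilt is at most 2, so the edges never saturate and Eqs. 7 and 8 are exact.

**Each $z_k$ oscillates around 2.** Drop the index $k$. Let $o_t\in\{0,1\}$ indicate that the three identical hinge nodes are on. Let $\sigma_t=-1$ if the gate is on, and $\sigma_t=+1$ otherwise. The $z$-component of $\psi_t$ is $2+\Delta_t+O(\tau)$, where

$$\Delta_t=3o_t+\frac{1-\sigma_t}2-2\in\{\pm1,\pm2\}.$$

Checking the four cases gives

$$3\operatorname{sign}\Delta_t=2\Delta_t+\sigma_t.\tag{17}$$

Put $x_t=(t-1)(z_t-2)$. Then $x_{t_0}=0$ and

$$x_{t+1}=x_t+\Delta_t+O(\tau).\tag{18}$$

Since $\Delta_t\ge1$ when $x_t<0$ and $\Delta_t\le-1$ when $x_t>0$, we have $|x_t|\le3$ for all $t$.

At the gate, therefore, $q\cdot w_t-1=\tau^3l(u_t)+O(1/t)$. Also $u_{t+1}-u_t=O(1/t)$. So for large $t_0$,

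$$\sigma_t=\operatorname{sign}l(u_{t+1})\quad\text{whenever }|l(u_{t+1})|>\gamma.\tag{19}$$

**The tied edge reads the last move of $z$.** The field of the edge changes by

$$\eta_{t+1}-\eta_t=\frac\tau t\big(\Delta_t+O(\tau)+O(1/t)\big).$$

Put $\tilde r_t=(t-1)r_t/\tau$. For small $\tau$ and large $t_0$, Eq. 8 gives

$$|\tilde r_{t+1}-\Delta_t|\le0.26\,|\tilde r_t|+0.05.$$

Initially $|r_{t_0}|\le2$. Taking $t_0\ge1/\tau$, we get $|\tilde r_t|\le3$ after $O(\ln t_0)$ iterations. From then on $|\tilde r_{t+1}-\Delta_t|<1$. By Eq. 7, the edge at time $t+1$ then has $\bar y_1=-\bar y_2=\operatorname{sign}\Delta_t$.

**The motion of $u$.** The gates contribute $O(\tau)$ to $t(u_{t+1}-u_t)$. After the initial iterations, tied edge $k$ contributes $-3\alpha_k+3\alpha_k\operatorname{sign}\Delta_{k,t-1}$. Using $\sum_k\alpha_k=0$ and Eqs. 17 and 18,

$$t(u_{t+1}-u_t)=-u_t+\sum_k\alpha_k\sigma_{k,t-1}+2\sum_k\alpha_k(x_{k,t}-x_{k,t-1})+O(\tau).$$

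Suppose that $u_t$ is in the ball. By Eqs. 16 and 19, for small $\tau$, the right side is within $\epsilon$ of

$$V(u_t)+2\sum_k\alpha_k(x_{k,t}-x_{k,t-1}).$$

Divide by $t$ and sum. Since $|x_{k,t}|\le3$, summation by parts bounds the total of the $x$-terms by $O(1/t_0)$. The initial iterations contribute $O(\ln t_0/t_0)$. The left side of Eq. 5 is thus at most $\epsilon\ln(t/s)+O(\ln t_0/t_0)$, which proves (b) for large $t_0$. ∎
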